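# Complexity Separation Under Data Similarity When the Proportions of the Modes Are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study federated problems in which the server holds every mode of the data but does not know how each group of clients mixes the modes. For convex modes with a Lipschitz $p$-th derivative, $p\in\{2,3\}$, we show that the minimax number of rounds for a group $\phi$ is $\tilde\Theta\big(\sqrt{\delta_\phi/\mu}+\kappa_p^{2/(3p+3)}\big)$. Here $\delta_\phi$ is the similarity constant under the best proportions, and $\kappa_p$ is the condition number of order $p$. One method attains the bound for both groups, and each reply is a single vector. The exponents $2/9$ and $1/6$ are smaller than those of optimal tensor methods, and further smoothness does not improve $1/6$.

## 1 Introduction

In federated learning the data stay on the devices, and a principal cost of training is the number of times the server contacts them. Bylinkin et al. (2026) divide the devices into a group $M_f$ with common data modes and a group $M_g$ with rare ones. The task is

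$$\min_{x\in\mathbb R^d}\big[h(x)=f(x)+g(x)\big],\qquad f=\frac1{|M_f|}\sum_{m\in M_f}f_m,\quad g=\frac1{|M_g|}\sum_{m\in M_g}g_m.\tag{1}$$

The server saves rounds when its own data imitate the curvature of the clients' losses.

**Definition 1 (Hessian similarity).** Two $C^2$ functions are $\delta$-related if their Hessians differ by at most $\delta$ in operator norm at every point.

Suppose the server owns $f_1$ and $g_1$, which are $\delta_f$-related to $f$ and $\delta_g$-related to $g$. For $\mu$-strongly convex $h$ and convex $g$, Bylinkin et al. obtain $\tilde O(\sqrt{\delta_f/\mu})$ rounds over $M_f$ and $\tilde O(\sqrt{\delta_g/\mu})$ rounds over $M_g$.

Their experiments create heterogeneity by changing the class proportions on the server. Such a server may represent each mode well and still have a poor model of the objective. Let $\ell_1,\dots,\ell_n$ be its losses on classes, on latent clusters, or on single samples. Some mixture of them is close to $f$, and another is close to $g$. With wrong weights, however, the similarity constants can be as large as the smoothness constant. When the modes are latent or are the server's own samples, the clients have no proportions to report. This leads to the question:

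> *How many rounds does each group need if the server knows the modes but not their proportions?*

## 2 Related Works

### 2.1 Similarity

Shamir et al. (2014) used Hessian similarity to reduce communication. Arjevani and Shamir (2015) proved a lower bound of order $\sqrt{\delta/\mu}$, which Kovalev et al. (2022) attained. Bylinkin et al. (2026) nested two sliding procedures to separate the complexities in (1), and we keep their nesting. Sokolov et al. (2026) use the server's Hessian in an inexact second-order method. In these works the server's function is fixed in advance.

Importance weights have been used in federated learning to correct the target objective (Hsu et al., 2020). In our problem the objective stays fixed, and the weights only shape the server's model of it.

### 2.2 Higher-Order Smoothness

Let $\kappa_p=L_pR^{p-1}/\mu$, where $L_p$ is the Lipschitz constant of the $p$-th derivative and $R$ bounds the distance to the solution. Methods that receive $p$ derivatives need $\tilde\Theta(\kappa_p^{2/(3p+1)})$ calls (Monteiro and Svaiter, 2013; Arjevani et al., 2019; Gasnikov et al., 2019). The exponents are $2/7$ for $p=2$ and $1/5$ for $p=3$.

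Nesterov (2021) reached third-order rates with Hessians alone, using the control that convexity gives over the third derivative. Carmon et al. (2020) reduced convex minimization to $\tilde O((R/r)^{2/3})$ problems on balls of radius $r$. We use both ideas.

### 2.3 Learned Preconditioners

Jiang and Mokhtari (2023) learn a Hessian model online inside an accelerated method and obtain the dimension-dependent rate $O(\sqrt{d\log k}/k^{2.5})$. Amsel et al. (2025) study how many matrix-vector products are needed to fit a matrix from a known family.

The closest technique is due to Jambulapati et al. (2023). They recover a nonnegative combination of known positive semidefinite matrices by homotopy and matrix multiplicative weights. This essentially settles our question for quadratic problems, and Algorithm 1 adapts their scheme. Our count of weight updates follows the maximum-entropy argument for totally corrective boosting (Warmuth et al., 2006).

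## 3 Our Contribution

- **A method.** For $p\in\{2,3\}$, we solve (1) in $\tilde O\big(\sqrt{\delta_\phi/\mu}\,\log\frac1\varepsilon+\kappa_p^{2/(3p+3)}\big)$ rounds over $M_\phi$, simultaneously for $\phi=f$ and $\phi=g$. The dimension, the number of modes and the Lipschitz constant of the gradient enter only through logarithms.
- **A matching lower bound.** Up to logarithms, both terms are necessary for every randomized algorithm. This remains true if clients return all derivatives and the other group is free to contact.
- **Saturation.** The exponent $1/6$ is necessary even for infinitely differentiable modes with bounds on all higher derivatives.

The table compares worst-case guarantees, without logarithms, when $f$ and $g$ are exact but unknown mixtures of the modes.

| Method | Reply | $p=2$ | $p=3$ |
|---|---|---|---|
| Sliding with fixed proportions | vector | $\kappa_1^{1/2}$ | $\kappa_1^{1/2}$ |
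| Optimal tensor methods, no server data | matrix or tensor | $\kappa_2^{2/7}$ | $\kappa_3^{1/5}$ |
| This paper, upper and lower bounds | vector | $\kappa_2^{2/9}$ | $\kappa_3^{1/6}$ |

The results are theoretical, and we report no experiments.

## 4 Setting

### 4.1 Notation

In a *round over $M_\phi$*, $\phi\in\{f,g\}$, the server obtains either $\nabla\phi(x)$ or a product $\nabla^2\phi(x)a$, for $x$ and $a$ of its choice. Computation on the server is free.

We write $D_F(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$ and $\|a\|_P^2=a^\top Pa$. The notation $|A|\preceq B$ means $-B\preceq A\preceq B$. For $v$ in the simplex $\Delta_n$ we put $\ell_v=\sum_jv_j\ell_j$, and likewise for other objects indexed by modes.

### 4.2 Assumptions

**Assumption 1.** The function $h$ is $\mu$-strongly convex, $g$ is convex, and $\|x_0-x_*\|\le R$ for the minimizer $x_*$ of $h$.

**Assumption 2.** The server knows convex functions $\ell_1,\dots,\ell_n$ on $\mathbb R^d$. Each has an $L_1$-Lipschitz gradient and an $L_p$-Lipschitz $p$-th derivative in operator norm, where $p\in\{2,3\}$.

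**Assumption 3.** Each $\phi\in\{f,g\}$ is $\delta_\phi$-related to $\ell_{w^\phi}$ for some *unknown* $w^\phi\in\Delta_n$. We assume $\mu\le\delta_f\le\delta_g$.

The constants are known. Including the zero function among the modes allows weights with sum below one. Neither $f$ nor $g$ needs a Lipschitz Hessian.

Put $\Gamma=2+nd+\kappa_1+\kappa_p+\delta_g/\mu$. The symbol $\tilde O$ hides powers of $\log(\Gamma/\beta)$ and of $\log\log(1/\varepsilon)$, where $\beta$ is the failure probability. A quantity is *moderate* if it is at most $\Gamma^{O(1)}$ in units where $\mu=R=1$.

To *solve* an auxiliary problem $\min_YF$ means to find $x\in Y$ with

$$\max_{z\in Y}\langle\nabla F(x),x-z\rangle\le\xi,\tag{2}$$

where $\xi$ is prescribed and $1/\xi$ is moderate. The parameters of the method are

$$T=\max\{1,\kappa_p^{2/(3p+3)}\},\quad r=\frac R{T^{3/2}},\quad\Lambda=4\mu T^3,\quad\eta=10^{-6},\quad\theta=\frac{\eta^2}{32T},\quad\lambda_\phi=\frac{\delta_\phi}\eta+\mu T^2.$$

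They satisfy

$$\Lambda\ge4L_pr^{p-1},\qquad8\theta\Lambda\le\eta^2\lambda_\phi,\qquad\delta_\phi\le\eta\lambda_\phi.\tag{3}$$

## 5 Learning the Proportions via Probing

We begin with one group $\phi$ and domains of diameter at most $r$. Write $\lambda=\lambda_\phi$ and $\delta=\delta_\phi$. At a point $y$, split the Hessian of each mode into a stiff part $Q_j$ and a soft part $S_j$:

$$H_j=\nabla^2\ell_j(y),\qquad Q_j=H_j^2(H_j+\Lambda I)^{-1},\qquad S_j=H_j-Q_j.\tag{4}$$

The server keeps a closed convex set $W\subseteq\Delta_n$ of admissible weights and a reference vector $w$. Initially $W=\Delta_n$ and $w$ is uniform. Put

$$\mathcal B=\Big\{v\in\Delta_n:\sum_j(\sqrt{v_j}-\sqrt{w_j})^2\le\theta\Big\},\qquad V=W\cap\mathcal B.$$

Both sets are convex. To *cut* is to intersect $W$ with a convex constraint on $v$.

If a cut makes $V$ empty, a *reset* occurs: $w$ becomes the maximum-entropy point of $W$, and the current call of Algorithm 2 starts again. If $W$ itself is empty, the method aborts. The pair $(W,w)$ is kept between calls.

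**Algorithm 1** `Probe`$(y)$

1. Put $A=\nabla^2\phi(y)$, $\bar v=w$ and $m=\lceil\eta^{-2}\ln(2d)\rceil$. Let $\nu=2^i\lambda$ for the least integer $i\ge0$ with $\eta\nu\ge L_1+\delta$.
2. Put $P=Q_{\bar v}+\nu I$ and cut with $|H_v-H_{\bar v}|\preceq200\eta P$. If $\nu=\lambda$, stop.
3. Put $E(v)=P^{-1/2}(H_v-A)P^{-1/2}$ and $Z_0=0$. For $t=1,\dots,m$:
   - For each sign, draw standard Gaussian vectors $\omega_1,\dots,\omega_k$. Compute $a_i=\pi(\pm\eta Z_{t-1})\omega_i$ and $\hat\Sigma=\frac1k\sum_ia_ia_i^\top$. Cut with $|\operatorname{tr}(\hat\Sigma E(v))|\le2\eta\operatorname{tr}\hat\Sigma$.
   - Choose $v_t\in V$ and put $Z_t=Z_{t-1}+E(v_t)$.
4. Replace $\bar v$ by $\frac1m\sum_tv_t$, halve $\nu$, and return to Line 2.

Here $k=\Theta(\log(\Gamma/\beta))$. The function $\pi$ is a Taylor polynomial of $e^{s/2}$, of degree $O(\log2d)$, such that $|\pi(s)^2e^{-s}-1|\le\eta$ for $|s|\le\eta m$.

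The matrices $A$ and $Z_t$ are never formed. Multiplying a vector by either takes one round, so `Probe` takes $\tilde O(1)$ rounds.

**Algorithm 2** `LocalSolve`$(\phi,\psi,Y)$

1. Choose $y\in Y$.
2. Repeat $J=\Theta(\log\Gamma)$ times:
   - Run `Probe`$(y)$ and choose $v\in V$.
   - Obtain $x$ by solving the *model problem* $\min_{x\in Y}\big[\langle\nabla\phi(y),x\rangle+D_{\ell_v}(x,y)+\psi(x)\big]$.
   - Cut with the constraint $\|\nabla(\phi-\ell_{v'})(x)-\nabla(\phi-\ell_{v'})(y)\|\le\delta\|x-y\|$ on $v'$.
   - Replace $y$ by $x$.
3. Output $y$.

**Theorem 1.** *Let Assumptions 2 and 3 hold. Consider at most $N$ adaptively chosen problems $\min_Y(\phi+\psi)$, where $N$ is moderate and in each problem:*

- *$Y$ is closed and convex, with diameter at most $r$;*
- *$\psi$ is $\lambda_\phi$-strongly convex, with a moderate smoothness constant;*
- *$\|\nabla(\phi+\psi)\|$ is moderate on $Y$.*

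*With probability at least $1-\beta$, Algorithm 2 solves all of them. In total it uses $\tilde O(N+T)$ rounds over $M_\phi$ and $\tilde O(N+T)$ model problems.*

The proof is in Appendix C.

### 5.1 Discussion

A mode with a tiny weight can have large curvature, so closeness of the weights does not control the Hessian. Probing controls the Hessian, but only at one point. The two are joined by the following inequality for convex modes and $\|s\|\le r$ (Lemma 2):

$$\|\nabla\ell_j(y+s)-\nabla\ell_j(y)-H_js\|^2\le\Lambda D_{\ell_j}(y+s,y).$$

It has the form of co-coercivity, with $\Lambda$ in place of $L_1$. The part that probing misses therefore behaves like a convex $\Lambda$-smooth loss, and $O(T\log n)$ resets suffice to learn it.

If a modulus of continuity of $\nabla^2\phi$ is known, gradients alone suffice. A difference of two gradients then approximates a product with $A$ to any chosen accuracy, and the cuts in `Probe` leave slack for this error.

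## 6 Complexity Separation via Short-Step Acceleration

We now turn local solutions into a global one. Let $\Phi=\phi+\psi$ be $\sigma$-strongly convex, with $\psi$ convex and $\mu\le\sigma\le\lambda_\phi$. Let $X$ be a closed convex set of diameter at most $2R$. Suppose $x_0\in X$ is within distance $\varrho$ of the minimizer of $\Phi$ on $X$, and denote the minimum by $\Phi_*$.

Algorithm 3 is the accelerated proximal point method of Güler (1992), with geometrically decreasing regularization.

**Algorithm 3** `Halve`$(\phi,\psi,X,x_0,\varrho,\sigma)$

1. Put $z_0=x_0$, $\tau=\frac14\sqrt{\sigma/\lambda_\phi}$ and $\alpha_i=\lambda_\phi(1-\tau)^{i-K}$. Here $K\ge1$ is chosen so that $\alpha_0\tau^2\varrho^2\ge2(\Phi(x_0)-\Phi_*)$.
2. For $i=0,\dots,K-1$:
   - Put $c_i=(1-\tau)x_i+\tau z_i$, and let $y$ be the projection of $c_i$ onto $X$.
   - Replace $y$ by `LocalSolve`$\big(\phi,\ \psi+\frac{\alpha_{i+1}}2\|\cdot-c_i\|^2,\ X\cap B(y,r/2)\big)$. Repeat until a replacement moves $y$ by at most $r/4$.
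   - Put $x_{i+1}=y$ and $z_{i+1}=z_i+(x_{i+1}-c_i)/\tau$.
3. Output $x_K$.

The full method calls `Halve`$(f,g,B(x_0,R),x_0,R,\mu)$. Its model problems contain $g$, and they are solved by repeated calls of `Halve` with $\phi=g$ and $\sigma=\lambda_f$. Each group has its own pair $(W,w)$. The method then starts afresh from its output, with $R/2$ in place of $R$.

**Theorem 2.** *Under Assumptions 1–3, with probability at least $1-\beta$ the method finds $x$ with $\|x-x_*\|^2\le\varepsilon R^2$. The numbers of rounds over $M_f$ and $M_g$ are, respectively,*

$$\tilde O\left(\sqrt{\frac{\delta_f}\mu}\log\frac1\varepsilon+\kappa_p^{\frac2{3p+3}}\right),\qquad\tilde O\left(\sqrt{\frac{\delta_g}\mu}\log\frac1\varepsilon+\kappa_p^{\frac2{3p+3}}\right).$$

The proof is in Appendix D.

### 6.1 Discussion

Up to logarithms, the first term is what the server would pay if it knew the proportions. The second is the additional cost of not knowing them.

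Its exponent comes from a balance. A run of $T$ accelerated steps uses regularization $\mu T^2$ and has typical step length $r=R/T^{3/2}$. It needs about $L_pr^{p-1}/(\mu T^2)$ resets. Equating this number with $T$ gives $T^{(3p+3)/2}=\kappa_p$.

## 7 Lower Bounds via a Hidden Chain

Here we allow stronger replies: a round may return any information determined by the germ of $\phi$ at the query point. This includes the value and all derivatives that exist.

**Theorem 3.** *Fix $p\in\{2,3\}$, constants $\mu,R,L_p,\delta_f,\delta_g$, and $\phi\in\{f,g\}$. Put $\Gamma_0=2+\kappa_p+\delta_\phi/\mu$. Consider the instances satisfying Assumptions 1–3 with $n,d\le\Gamma_0^{O(1)}$ and $\kappa_1\le1+\kappa_p$.*

*(a) Suppose a randomized algorithm returns $\hat x$ with $\|\hat x-x_*\|\le R/20$ with probability at least $1/2$ on every such instance. Then its worst-case number of rounds over $M_\phi$ is*

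$$\Omega\left(\frac{\sqrt{\delta_\phi/\mu}+\kappa_p^{2/(3p+3)}}{\log\Gamma_0}\right),$$

*however often it contacts the other group.*

*(b) For $p=3$, the bound persists when the modes are $C^\infty$ and satisfy $\kappa_q\le C_q\kappa_3$ for all $q\ge2$. Here $C_q$ depends only on $q$.*

The proof is in Appendix E.

### 7.1 Discussion

Theorems 2 and 3 determine both complexities up to logarithms, and there is no trade-off between the groups. Part (b) holds because a residual allowed by $\delta_\phi\ge\mu$ can flatten a quartic mode near its minimum, which hides that mode from local queries.

The scope has three limits. The lower bound concerns local information about $\phi$ and does not cover arbitrary messages. It uses polynomially many modes, so the best dependence on a small $n$ remains open. Finally, we have not optimized constants, logarithms or server computation.

## References

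- Amsel, Avi, Chen, Duman Keles, Hegde, Musco, Musco, Persson (2025). Query efficient structured matrix learning. arXiv:2507.19290.
- Arjevani, Shamir (2015). Communication complexity of distributed convex learning and optimization. *NeurIPS*.
- Arjevani, Shamir, Shiff (2019). Oracle complexity of second-order methods for smooth convex optimization. *Math. Program.*
- Bubeck, Jiang, Lee, Li, Sidford (2019). Complexity of highly parallel non-smooth convex optimization. *NeurIPS*.
- Bylinkin, Skorik, Bystrov, Berezin, Avetisyan, Beznosikov (2026). Accelerated methods with complexity separation under data similarity for federated learning problems. arXiv:2601.08614.
- Carmon, Jambulapati, Jiang, Jin, Lee, Sidford, Tian (2020). Acceleration with a ball optimization oracle. *NeurIPS*.
- Csiszár (1975). I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*
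- Gasnikov et al. (2019). Near optimal methods for minimizing convex functions with Lipschitz $p$-th derivatives. *COLT*.
- Güler (1992). New proximal point algorithms for convex minimization. *SIAM J. Optim.*
- Hsu, Qi, Brown (2020). Federated visual classification with real-world data distribution. arXiv:2003.08082.
- Jambulapati, Li, Musco, Shiragur, Sidford, Tian (2023). Structured semidefinite programming for recovering structured preconditioners. *NeurIPS*.
- Jiang, Mokhtari (2023). Accelerated quasi-Newton proximal extragradient: faster rate for smooth convex optimization. arXiv:2306.02212.
- Kovalev, Beznosikov, Borodich, Gasnikov, Scutari (2022). Optimal gradient sliding and its application to distributed optimization under similarity. arXiv:2205.15136.
- Monteiro, Svaiter (2013). An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*
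- Nesterov (2021). Superfast second-order methods for unconstrained convex optimization. *J. Optim. Theory Appl.*
- Roosta-Khorasani, Ascher (2015). Improved bounds on sample size for implicit matrix trace estimators. *Found. Comput. Math.*
- Shamir, Srebro, Zhang (2014). Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*.
- Sokolov, Mashtaler, Gasnikov, Takáč, Kamzolov, Agafonov (2026). Application of optimal inexact second-order acceleration to distributed stochastic optimization under statistical similarity. arXiv:2609.21878.
- Warmuth, Liao, Rätsch (2006). Totally corrective boosting algorithms that maximize the margin. *ICML*.
- Woodworth, Srebro (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.

## Appendix A. Auxiliary Lemmas

**Lemma 1 (known facts).**

1. *(Csiszár, 1975.) Let $w$ maximize the entropy $\mathrm{Ent}$ on a closed convex $W\subseteq\Delta_n$. Then for every $v\in W$,*
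$$\mathrm{Ent}(w)-\mathrm{Ent}(v)\ge\mathrm{KL}(v\|w)\ge\sum_j(\sqrt{v_j}-\sqrt{w_j})^2.$$
2. *(Roosta-Khorasani and Ascher, 2015.) Let $B\succeq0$, and let $\hat\Sigma$ be the empirical second moment of $k$ independent $N(0,\Sigma)$ vectors. Then $|\operatorname{tr}B(\hat\Sigma-\Sigma)|\le\eta\operatorname{tr}B\Sigma$ with probability at least $1-2e^{-k\eta^2/8}$.*
3. *(Golden–Thompson.) For symmetric $A,B$, we have $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$.*

**Lemma 2.** *Let $\ell$ be a mode, and define $H,Q,S$ at $y$ by (4). For $\|s\|\le r$, put $\rho=\nabla\ell(y+s)-\nabla\ell(y)-Hs$ and $D=D_\ell(y+s,y)$. Then*

$$\|\rho\|^2\le\Lambda D,\qquad s^\top Qs\le12D,\qquad S^2\preceq\Lambda Q.$$

*Proof.* Consider $G(z)=D_\ell(z+s,z)\ge0$. Its gradient is $\nabla\ell(z+s)-\nabla\ell(z)-\nabla^2\ell(z)s$, so $\nabla G(y)=\rho$.

For $p=2$, the difference of the first two terms is $L_2r$-Lipschitz in $z$, and so is the third term. For $p=3$,

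$$\|\nabla^2G(z)\|=\|\nabla^2\ell(z+s)-\nabla^2\ell(z)-\nabla^3\ell(z)[s]\|\le L_3r^2/2.$$

In both cases $\nabla G$ is $\Lambda/2$-Lipschitz by (3). Hence $0\le G(y-2\rho/\Lambda)\le D-\|\rho\|^2/\Lambda$, which is the first claim.

Next, $\nabla^2\ell\preceq2(H+\Lambda I)$ on $B(y,r)$. This is immediate for $p=2$. For $p=3$, it follows from convexity and

$$\nabla^2\ell(y+a)+\nabla^2\ell(y-a)\preceq2H+L_3\|a\|^2I.$$

Put $q=s^\top Qs$ and $z=\frac12(H+\Lambda I)^{-1}Hs$. Then $\|s-z\|\le r$, $\langle Hs,z\rangle=q/2$, and $\Lambda\|z\|^2\le\|z\|^2_{H+\Lambda I}=q/4$. Therefore

$$0\le D_\ell(y+s-z,y)=D-\langle Hs+\rho,z\rangle+D_\ell(y+s-z,y+s)\le D-\frac q2+\frac{\sqrt{Dq}}2+\frac q4.$$

Since $\sqrt{Dq}/2\le q/8+D/2$, we get $q\le12D$.

Finally, $S^2=\Lambda^2H^2(H+\Lambda I)^{-2}\preceq\Lambda Q$. ∎

**Lemma 3.** *Let $v,v'\in\mathcal B$.*

1. *If vectors $a_j$ satisfy $\|a_j\|^2\le\Lambda t_j$, then $\|\sum_j(v_j-v_j')a_j\|^2\le\eta^2\lambda\sum_j(v_j+v_j')t_j$.*
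2. *Let $\nu\ge\lambda$, $P=Q_v+\nu I$ and $P'=Q_{v'}+\nu I$. If $|H_{v'}-H_v|\preceq P/4$, then $P/2\preceq P'\preceq2P$ and $|S_{v'}-S_v|\preceq2\eta P$.*

*Proof.* Write $v_j-v_j'=(\sqrt{v_j}-\sqrt{v_j'})(\sqrt{v_j}+\sqrt{v_j'})$. By Cauchy–Schwarz, the left side in item 1 is at most $4\theta\cdot2\sum_j(v_j+v_j')\|a_j\|^2$. Now apply (3).

For item 2, take $a_j=S_ja$ and $t_j=a^\top Q_ja$, which Lemma 2 permits. This gives

$$|a^\top(S_{v'}-S_v)a|\le\eta\|a\|\sqrt{\lambda\,a^\top(Q_v+Q_{v'})a}\le\frac\eta2a^\top(P+P')a.$$

Thus $|P'-P|\preceq P/4+\frac\eta2(P+P')$, and both conclusions follow. ∎

## Appendix B. Probing and Descent Lemmas

**Lemma 4.** *If `Probe`$(y)$ ends without a reset, then all $u,v\in V$ satisfy*

$$|H_u-H_v|\preceq800\eta(Q_u+\lambda I).\tag{5}$$

*Moreover, $w^\phi$ satisfies every cut made during a call, except on an event of probability at most $2(n+2)e^{-k\eta^2/8}$ per batch of Gaussian vectors.*

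*Proof.* The vector $\bar v$ always lies in $\mathcal B$. The last cut in Line 2 gives $|H_u-H_v|\preceq400\eta P$, and Lemma 3 gives $P\preceq2(Q_u+\lambda I)$. This proves (5).

Since $\|H_{w^\phi}-A\|\le\delta\le\eta\nu$, we have $\|E(w^\phi)\|\le\eta$. Hence $w^\phi$ satisfies the cuts in Line 3. It satisfies those in Line 2 provided that

$$|H_{\bar v}-A|\preceq100\eta(Q_{\bar v}+\nu I).\tag{6}$$

We prove (6) by induction over the values of $\nu$. Initially it follows from $\|H_w-A\|\le L_1+\delta\le\eta\nu$.

Assume (6), and let a tilde denote multiplication by $P^{-1/2}$ on both sides. For $v\in V$, the cut in Line 2 gives $\|E(v)\|\le1$. By Lemma 3,

$$E(v)=\big(I+E(\bar v)\big)-I+\tilde Q_v-\tilde Q_{\bar v}+(\tilde S_v-\tilde S_{\bar v}),$$

where $\tilde Q_v\preceq2I$, $\tilde Q_{\bar v}\preceq I$ and $\|\tilde S_v-\tilde S_{\bar v}\|\le2\eta$.

Fix $t$ and a sign, and put $\Sigma=\pi(\pm\eta Z_{t-1})^2$. Apply Lemma 1(2) to the $n+2$ matrices $I$, $I+E(\bar v)$ and $\tilde Q_1,\dots,\tilde Q_n$. They are positive semidefinite and are fixed before the batch is drawn. The estimates for the $\tilde Q_j$ extend to all their mixtures. Thus, simultaneously for all $v\in V$,

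$$|\operatorname{tr}E(v)(\hat\Sigma-\Sigma)|\le\big(2\eta+\eta+2\eta+\eta+2\eta(2+\eta)\big)\operatorname{tr}\Sigma\le11\eta\operatorname{tr}\Sigma.$$

The cut in Line 3 now yields $|\operatorname{tr}E(v_t)\Sigma|\le14\eta\operatorname{tr}\Sigma$.

Let $U=e^{\pm\eta Z_{t-1}}$. Since $\|Z_{t-1}\|\le m$, the choice of $\pi$ bounds the nuclear norm of $\Sigma-U$ by $\eta\operatorname{tr}U$. Consequently $|\operatorname{tr}E(v_t)U|\le16\eta\operatorname{tr}U$. Lemma 1(3) and $e^{\pm\eta E(v_t)}\preceq(1+\eta^2)I\pm\eta E(v_t)$ give

$$\operatorname{tr}e^{\pm\eta Z_t}\le(1+17\eta^2)\operatorname{tr}e^{\pm\eta Z_{t-1}}.$$

Therefore $\eta\|Z_m\|\le\ln d+17\eta^2m\le18\eta^2m$.

The average $v'=\frac1m\sum_tv_t$ satisfies $E(v')=Z_m/m$. By convexity it lies in $\mathcal B$ and satisfies the cut in Line 2. Using Lemma 3 once more,

$$|H_{v'}-A|\preceq18\eta P\preceq72\eta\big(Q_{v'}+\tfrac\nu2I\big).$$

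This is (6) for the next value of $\nu$. ∎

The true weights need not lie in $\mathcal B$. We therefore analyze Algorithm 2 with a vector that remains consistent with everything observed.

**Lemma 5.** *Consider a run of Algorithm 2 without a reset, with model problems solved to accuracy $\xi$. Let $u$ be any element of $V$ at the end of the run. Put $F=\phi+\psi$, $G=\ell_u+\psi$ and*

$$\Psi(y)=\max_{z\in Y}\big[2\langle\nabla F(y),y-z\rangle-D_G(z,y)\big]\ge0.$$

*Then each step from $y$ to $x$ satisfies $\Psi(x)\le\Psi(y)/5+3\xi$.*

*Proof.* Let $v$ be the weights used in the step, and put $s=x-y$. Define

$$\begin{aligned}
q&=\nabla F(y)+\nabla G(x)-\nabla G(y),\\
e_1&=\nabla(\phi-\ell_u)(x)-\nabla(\phi-\ell_u)(y),\\
e_2&=\nabla(\ell_u-\ell_v)(x)-\nabla(\ell_u-\ell_v)(y).
\end{aligned}$$

Then $\nabla F(x)=q+e_1$. The gradient of the model at $x$ is $q-e_2$, so

$$\langle q-e_2,x-z\rangle\le\xi\quad\text{for all }z\in Y.\tag{7}$$

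*Bounding the errors.* Put $b=D_G(x,y)$, $b'=D_{\ell_v}(x,y)$ and $P=Q_u+\lambda I$. Lemma 2 and the strong convexity of $\psi$ give $\|z-y\|_P^2\le12D_G(z,y)$ for $z\in Y$.

The vector $u$ satisfies the cut made in this step, so $\|e_1\|_{P^{-1}}\le\eta\sqrt{2b}$. Also $e_2=(H_u-H_v)s+\sum_j(u_j-v_j)\rho_j$, with $\rho_j$ as in Lemma 2. By (5) and Lemma 3(1),

$$\|e_2\|_{P^{-1}}\le800\eta\sqrt{12b}+\eta\sqrt{b+b'}.$$

Since $\|x-z\|_P^2\le24(b+D_G(z,y))$ and $\eta=10^{-6}$,

$$|\langle e_1,x-z\rangle|+|\langle e_2,x-z\rangle|\le\tfrac1{50}\big(b+b'+D_G(z,y)\big).\tag{8}$$

*Bounding the step.* Put $a=\langle\nabla F(y),y-x\rangle$ and $\Psi'=\Psi(y)+2\xi$. Convexity gives $\langle q-e_2,s\rangle\ge b'-a$ and $\langle q,s\rangle\ge b-a$. Taking $z=y$ in (7) and (8), we obtain

$$b'\le a+\xi,\qquad b\le a+\xi+\tfrac1{50}(b+b').$$

The definition of $\Psi(y)$ gives $a+\xi\le(\Psi'+b)/2$. These inequalities imply

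$$b+b'\le3\Psi',\qquad b-a\le\xi+\tfrac3{50}\Psi'.\tag{9}$$

*Contraction.* Let $z$ attain $\Psi(x)$, and put $c=D_G(z,y)$. Then $\langle\nabla F(x),x-z\rangle\ge0$, so (8) gives $\langle q,x-z\rangle\ge-(3\Psi'+c)/50$. The three-point identity for $D_G$ gives

$$\langle q,x-z\rangle=b-a+\langle\nabla F(y),y-z\rangle+D_G(z,x)-c.$$

Using (9) and $\langle\nabla F(y),y-z\rangle\le(\Psi(y)+c)/2$, we find $0.48c\le D_G(z,x)+0.62\Psi'$. In particular, $c\le3D_G(z,x)+2\Psi'$. Finally, (7) and (8) yield

$$\Psi(x)\le2\xi+\tfrac2{50}(3\Psi'+c)-D_G(z,x)\le2\xi+\Psi'/5\le\Psi(y)/5+3\xi.\qquad∎$$

## Appendix C. Proof of Theorem 1

Consider a run without a reset. The initial value of $\Psi$ is at most $2r\|\nabla F(y)\|$, which is moderate. By Lemma 5, the output satisfies $\Psi(y)\le5\xi$ after $J=\Theta(\log\Gamma)$ steps.

Let $\bar L$ be a moderate bound on the smoothness of $G$. For $z\in Y$ and $t\in(0,1]$, substitute $y+t(z-y)$ into the definition of $\Psi(y)$. This gives

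$$\langle\nabla F(y),y-z\rangle\le\frac{5\xi}{2t}+\frac{t\bar Lr^2}4.$$

Choosing first $t$ and then $\xi$, both with moderate reciprocals, yields any required accuracy in (2).

At a reset, the new reference vector lies outside $\mathcal B$. It also lies in the set on which the old reference vector maximized entropy, because $W$ only shrinks. By Lemma 1(1), the entropy falls by more than $\theta$. Entropy lies in $[0,\ln n]$, so there are at most $\theta^{-1}\ln n=O(T\log n)$ resets in total.

There are thus $N+O(T\log n)$ complete or interrupted runs. Each uses $\tilde O(1)$ rounds and at most $J$ model problems.

It remains to exclude an abort. By Assumption 3, $w^\phi$ satisfies the gradient cuts of Algorithm 2. The number of Gaussian batches is moderate. Lemma 4 and a union bound show that $w^\phi$ stays in $W$ with probability at least $1-\beta$. ∎

## Appendix D. Proof of Theorem 2

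**Accuracy.** Let $F$ be $\sigma$-strongly convex and $\bar L$-smooth, with minimizer $\bar x$ on $Y$. The left side of (2) lies between

$$\sigma\|x-\bar x\|^2\quad\text{and}\quad\big(\bar L\operatorname{diam}Y+\max_Y\|\nabla F\|\big)\|x-\bar x\|.$$

When these constants are moderate, we may therefore prescribe the accuracy either by (2) or by distance.

The smoothness of $h$ and its gradient on $B(x_0,R)$ are moderate. Passing to a model problem preserves the gradient at $y$ and adds at most $L_1$ to the smoothness of $\psi$. The proximal terms have moderate coefficients, and (10) below keeps their centers within $O(R)$ of the domain. There are only two levels of nesting, so all constants remain moderate.

**One proximal step.** Put $F_i=\Phi+\frac{\alpha_{i+1}}2\|\cdot-c_i\|^2$. Let $\bar x$ minimize $F_i$ on $X$, and let $x^\circ$ minimize it on $X\cap B(y,r/2)$. Require `LocalSolve` to return $x$ with $\|x-x^\circ\|\le\zeta$, where $\zeta\le r^2/(300R)$.

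If $\|x-y\|\le r/4$, then $x^\circ$ is interior to the ball, and so $x^\circ=\bar x$. Otherwise $\|x^\circ-y\|\ge r/5$.

If $x^\circ\ne\bar x$, every point of $(x^\circ,\bar x]$ has a smaller value than $x^\circ$ and so lies outside the ball. Hence $\langle x^\circ-y,\bar x-x^\circ\rangle\ge0$ in all cases. Each replacement other than the last therefore satisfies

$$\|x-\bar x\|^2\le\|y-\bar x\|^2-\frac{r^2}{25}+4R\zeta\le\|y-\bar x\|^2-\frac{r^2}{50}.$$

The initial distance is at most $\|c_i-\bar x\|\le\|c_i-x_{i+1}\|+\zeta$. Thus step $i$ makes $O(1+\|x_{i+1}-c_i\|^2/r^2)$ calls, and it returns a point within $\zeta$ of $\bar x$.

**One call of `Halve`.** Let $x^\dagger$ minimize $\Phi$ on $X$. Choose $\zeta$ so that $x_{i+1}$ satisfies (2) for $F_i$ on $X$ with $\xi=\lambda_\phi\tau^2\varrho^2/(2K)$. For $a=(1-\tau)x_i+\tau x^\dagger$, strong convexity gives

$$F_i(x_{i+1})+\frac{\alpha_{i+1}}2\|a-x_{i+1}\|^2\le F_i(a)+\xi.$$

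Here $a-c_i=\tau(x^\dagger-z_i)$ and $a-x_{i+1}=\tau(x^\dagger-z_{i+1})$. Also $\Phi(a)-\Phi_*\le(1-\tau)(\Phi(x_i)-\Phi_*)$. Divide by $\alpha_{i+1}\tau^2/2$ and use $\alpha_{i+1}=(1-\tau)\alpha_i$ to obtain

$$U_{i+1}+\frac{\|x_{i+1}-c_i\|^2}{\tau^2}\le U_i+\frac{\varrho^2}K,\qquad U_i=\frac{2(\Phi(x_i)-\Phi_*)}{\alpha_i\tau^2}+\|z_i-x^\dagger\|^2.\tag{10}$$

Since $U_0\le2\varrho^2$, summation gives

$$\|x_K-x^\dagger\|^2\le\frac{3\lambda_\phi\tau^2\varrho^2}\sigma<\frac{\varrho^2}4,\qquad\sum_i\|x_{i+1}-c_i\|^2\le3\tau^2\varrho^2.$$

The bound $\Phi(x_0)-\Phi_*\le\varrho\|\nabla\Phi(x_0)\|$ permits $K=\tilde O(1/\tau)$. So `Halve` halves the distance bound, and its number of calls to `LocalSolve` is

$$\tilde O\big(\tau^{-1}+\tau^2\varrho^2/r^2\big).\tag{11}$$

**Rounds over $M_f$.** At the outer level, $\tau=\frac14\sqrt{\mu/\lambda_f}\le1/T$ and $\varrho^2/r^2=T^3$. Hence (11) is $\tilde O(\sqrt{\lambda_f/\mu})$. Convexity of $g$ makes the second argument of `LocalSolve` $\lambda_f$-strongly convex. Theorem 1 then gives $\tilde O(\sqrt{\lambda_f/\mu})$ rounds over $M_f$, and the same bound on the number of model problems.

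**Rounds over $M_g$.** Each of these model problems minimizes $g$ plus a known $\lambda_f$-strongly convex function on a set of diameter at most $r$. It is solved by $O(\log\Gamma)$ calls of `Halve` with $\sigma=\lambda_f$ and $\varrho\le r$. By (11), this takes $\tilde O(\sqrt{\lambda_g/\lambda_f})$ calls to `LocalSolve`.

The total number of these calls is $\tilde O(\sqrt{\lambda_g/\mu})$, and they share one pair $(W,w)$. Theorem 1 bounds the rounds over $M_g$ by $\tilde O(\sqrt{\lambda_g/\mu}+T)$. Their model problems are known to the server and need no communication.

**Restarts.** One halving costs $\tilde O(\sqrt{\delta_\phi/\mu}+\kappa_p^{2/(3p+3)})$ rounds over $M_\phi$. We perform $\lceil\log_4(1/\varepsilon)\rceil$ halvings and divide the failure probability among them and between the groups. The second term decreases geometrically with $R$, and summing proves the theorem. ∎

## Appendix E. Proof of Theorem 3

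The construction uses flattened links, as in Woodworth and Srebro (2016), and a wall against distant queries, as in Bubeck et al. (2019).

Normalize $\mu=R=1$ and $x_0=0$. The other group holds the zero function, which is included among the modes. Its replies carry no information, and $h=\phi$. Below, $C$ denotes sufficiently large absolute constants.

**The chain.** Let $B$ be a multiple of $4$. Put $c=B^{-3/2}$, fix $c_0\in(0,c/4]$, and let $k=\lceil\log_2(2000B/c_0^2)\rceil$.

Coordinates are indexed by vertices $(t,a)$, with $1\le t\le B$ and $a\in\{0,1\}^k$. An edge joins $(t-1,a)$ to $(t,a')$ when $a'$ is obtained by deleting the first bit of $a$ and appending a bit. For such an edge $e$, put $s_e(x)=x_{t-1,a}-x_{t,a'}$. Every vertex has degree at most four, so $\sum_es_e(x)^2\le8\|x\|^2$.

Draw independent fair bits $b_2,\dots,b_B$, and set $b_i=0$ for $i\le1$. The vertices $(t,a_t)$ with $a_t=(b_{t-k+1},\dots,b_t)$ form a path with edges $e_2,\dots,e_B$.

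Fix two $C^\infty$ functions on $[0,\infty)$:

- $\chi$ equals $1$ on $[0,4]$ and $0$ on $[9,\infty)$;
- $\omega$ is convex, vanishes on $[0,1]$, and has derivative $1$ on $[4,\infty)$.

Then $\omega(\|x\|^2)$ is convex, with Hessian $2I$ for $\|x\|\ge2$. For each order at least two, the derivatives of $\chi(\|x\|^2)$ and $\omega(\|x\|^2)$ have dimension-free bounds.

Let $\varphi$ be a convex $C^2$ function that vanishes on $[-c_0,c_0]$ and has $\varphi'(c)>0$. Put $y_t=c(B+1-t)$ and define

$$\ell_\circ(x)=\frac12\|x\|^2-\Big(\sum_ty_t\Big)x_{1,a_1}+A\,\omega(\|x\|^2),$$

$$\phi(x)=\ell_\circ(x)+\chi(\|x\|^2)\sum_{t=2}^B\gamma_t\,\varphi(s_{e_t}(x)),\qquad\gamma_t=\frac{\sum_{i\ge t}y_i}{\varphi'(c)}\le\frac{cB^2}{\varphi'(c)}.\tag{12}$$

In each case below, the constant $A$ makes $\phi$ $1$-strongly convex.

Let $x_*$ have entry $y_t$ at $(t,a_t)$ and zeros elsewhere. Then $\|x_*\|^2\le c^2B^3=1$ and $s_{e_t}(x_*)=c$. Substitution into (12) gives $\nabla\phi(x_*)=0$, so $x_*$ is the minimizer.

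**The chain requires $\Omega(B/k)$ rounds.** Call an edge $e$ *active* at $x$ if $\|x\|\le3$ and $|s_e(x)|\ge c_0$. At most $72/c_0^2$ edges are active at any point. The term of an inactive edge vanishes in a neighborhood of that point.

Fix the random seed of an algorithm that makes at most $N$ rounds, where $(N+1)k+1\le B/2$. Consider a modified interaction in which round $i$ is answered using only the terms $t\le ik+1$ of (12).

In this interaction, query $i$ depends only on the bits with indices at most $(i-1)k+1$. For $t>ik+1$, the edge $e_t$ is determined by $b_{t-k},\dots,b_t$. It is therefore independent of the query and uniform among the $2^{k+1}$ edges of its layer.

The probability that an omitted edge is ever active is at most $72N/(c_0^22^{k+1})<1/50$. Outside this event, the modified and the true interactions coincide.

Let $\hat x$ be the modified output. If $\|\hat x\|>2$, its error exceeds $1$. Otherwise at most $256B$ of its coordinates exceed $cB/8$. For $t>B/2$, the label $a_t$ is uniform and independent of $\hat x$. So the probability that one of the vertices $(t,a_t)$, $t>B/2$, is such a coordinate is at most $256B/2^k<1/5$.

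If none is, the layers $B/2<t\le3B/4$, where $y_t\ge cB/4$, give

$$\|\hat x-x_*\|^2\ge\frac B4\Big(\frac{cB}8\Big)^2=\frac1{256}>\frac1{20^2}.$$

The success probability over the random path is thus below $1/4$ for every seed. Averaging over seeds gives a path on which it is below $1/4$. Hence $\Omega(B/k)$ rounds are necessary when $B\ge Ck$.

In the remaining cases, the claimed bounds only require that one round be necessary. This holds because Assumption 3 places no restriction on a linear term in $\phi$.

**The term $\kappa_p^{2/(3p+3)}$.** Take $c_0=c/4$ and $\varphi(s)=(|s|-c_0)_+^{p+1}$. Then $\varphi'(c)\ge c^p$. The modes are $0$, $\ell_\circ$, and

$$\ell_e(x)=\ell_\circ(x)+M\chi(\|x\|^2)\varphi(s_e(x))\quad\text{for all edges }e.$$

This list does not depend on the path.

The product $\chi(\|x\|^2)\varphi(s_e(x))$ is convex on $B(0,2)$ and vanishes outside $B(0,3)$. Its Hessian and the Lipschitz constant of its $p$-th derivative are bounded by absolute constants. Thus $A=CM$ makes every $\ell_e$ $1$-strongly convex. Taking $M$ to be a small absolute multiple of $\kappa_p$ gives Assumption 2 with $\kappa_1\le1+\kappa_p$.

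Give $\ell_{e_t}$ the weight $\gamma_t/M$. These weights sum to at most

$$\frac{B^3c^{1-p}}M=\frac{B^{(3p+3)/2}}M.$$

Let $B$ be the largest multiple of $4$ for which this is at most one, and put the remaining weight on $\ell_\circ$. Then $\phi$ is an exact mixture of the modes, with $B=\Theta(\kappa_p^{2/(3p+3)})$ and $k=O(\log\Gamma_0)$. Both $n$ and $d$ are $O(B2^k)\le\Gamma_0^{O(1)}$.

**The term $\sqrt{\delta_\phi/\mu}$.** Keep $c_0=c/4$. Take an even $\varphi$ with $0\le\varphi''\le1$ and $\varphi''(s)=1$ for $|s|\ge c/2$. Then $\varphi'(c)\ge c/2$ and $\gamma_t\le2B^2$.

The sum over links in (12) is convex and $8B^2$-smooth. It vanishes at the origin together with its gradient. Its product with $\chi(\|x\|^2)$ therefore has Hessian of norm $O(B^2)$.

With $A=CB^2$, the function $\phi$ is $1$-strongly convex and $O(B^2)$-related to $\frac12\|x\|^2$. Use the two modes $0$ and $\frac12\|x\|^2$, and take $B=\Theta(\sqrt{\delta_\phi})$ small enough for Assumption 3. The larger of the two lower bounds is at least half their sum, which proves (a).

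**Saturation.** The modes in the last construction are already quadratic, so only the term $\kappa_3^{1/6}$ needs attention. Repeat its construction with $c_0=\min\{c/4,\,1/(CM)\}$. Keep $\varphi(s)=(|s|-c_0)_+^4$ in $\phi$, but use $s^4$ in the modes $\ell_e$.

The modes are now $C^\infty$, and the same wall makes them convex. For every $q\ge2$, their derivatives of order $q+1$ are bounded by $C_qM$.

On $|s|\le3\sqrt2$, the difference $s^4-\varphi(s)$ and its first two derivatives are $O(c_0)$. The weights sum to at most one, so $\phi$ is $O(Mc_0)$-related to the corresponding mixture. By the choice of $c_0$, this constant is at most $1\le\delta_\phi$. We still have $k=O(\log\Gamma_0)$, and the chain argument proves (b). ∎
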